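# The singular values of minimizers in $l_2^2$-$l_p^p$ matrix minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonzero singular values of a local minimizer of the $l_2^2$-$l_p^p$ matrix problem, $p\in(0,1)$, are known to be bounded away from zero. We ask which lists of singular values can occur at all when each column is measured at most $d$ times, as in matrix completion and multi-task learning. We show that the singular values repel one another, and that an explicit density $\Delta(\sigma)$ governs the answer. The least $d$ for which a list $\sigma$ occurs at a local minimizer is $\lfloor\Delta(\sigma)\rfloor$, $\lfloor\Delta(\sigma)\rfloor+1$ or $\lfloor\Delta(\sigma)\rfloor+2$. For global minimizers, the least $d$ equals $1+\Delta(\sigma)$ up to a factor depending only on $p$. It follows that the singular values of every local minimizer decay geometrically, and that the rank grows at most logarithmically as the regularization parameter tends to zero. The logarithm cannot be removed. The results on local minimizers extend to the smoothing model.

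**Keywords:** $l_2^2$-$l_p^p$ minimization; Schatten quasi-norm; inverse singular value problem; matrix completion; smoothing model

**AMS Subject Classification:** 90C26; 15A83; 15A29

## 1. Introduction

A standard non-convex model for estimating a low-rank matrix from linear measurements is

$$\min_{X\in\mathbb R^{m\times n}}\Big\{F(X):=\frac12\|\mathcal A(X)-b\|_2^2+\frac\tau p\|X\|_p^p\Big\},\tag{1}$$

where $\mathcal A(X)=(\langle A_1,X\rangle,\dots,\langle A_q,X\rangle)^T$, $\|X\|_p^p=\sum_i\sigma_i^p(X)$, $\tau>0$ and $p\in(0,1)$. Algorithms such as those in [13,16] work with the smoothing model

$$\min_{X\in\mathbb R^{m\times n}}\Big\{\frac12\|\mathcal A(X)-b\|_2^2+\frac\tau p\sum_{i=1}^{\min(m,n)}(\sigma_i^2(X)+\epsilon^2)^{p/2}\Big\},\tag{2}$$

which is (1) when $\epsilon=0$.

Much of what is known about arbitrary local minimizers of (1) comes from lower bound theory. Chen *et al.* [4] developed this theory for vectors. Y. Lu *et al.* [13] obtained lower bounds for the singular values in (1) and (2), and related bounds are due to Z. Lu and Zhang [12] and to Li and Ma [10]. A rank bound of order $\tau^{-1/(1-p)}$ is deduced in [13, Corollary 2.6]. The dimension count of Barvinok [2] and Pataki [17] gives $r(r+1)/2\le q$ for the rank $r$. Stronger conclusions are available under restricted isometry or restricted strong convexity, with data generated by a low-rank matrix. In that setting, McRae [14] bounded the rank of the nuclear norm solution, and Chen *et al.* [5] proved error bounds for critical points of a factorized form of (1).

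The lower bounds in [13] treat one singular value at a time. This suggests a question that, to our knowledge, has not been studied: *which lists of singular values occur at minimizers of* (1)?

We answer it for the following operators. Call $\mathcal A$ **$d$-columnwise** if each $A_i$ has one nonzero column and each column index is used by at most $d$ of the $A_i$. This covers matrix completion with at most $d$ observed entries per column, and multi-task regression with $d$ samples per task [1]. The **spectrum** of a nonzero matrix is the list $\sigma=(\sigma_1\ge\dots\ge\sigma_r>0)$ of its nonzero singular values. Let $d_{\rm loc}(\sigma)$ be the least $d\ge1$ such that $\sigma$ is the spectrum of a local minimizer of (1) for some $m,n,b,\tau$ and some $d$-columnwise $\mathcal A$. Define $d_{\rm glob}(\sigma)$ in the same way with global minimizers.

Put $\alpha:=p/(2-p)$ and $\beta:=1-\alpha$, and define

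$$\kappa(s,t):=\frac{s^{2-p}t^p-t^{2-p}s^p}{s^{2-p}-t^{2-p}},\qquad \kappa(s,s):=\beta s^p,$$

$$\Delta(\sigma):=\max_{\emptyset\ne\mathcal I\subseteq\{1,\dots,r\}}\ \frac{\sum_{i,j\in\mathcal I,\ i<j}\kappa(\sigma_i,\sigma_j)}{\sum_{i\in\mathcal I}\sigma_i^p}.\tag{3}$$

Our results need no assumption on the data, on incoherence or on the objective value.

(a) For every spectrum $\sigma$,
$$\Delta(\sigma)-\alpha\le d_{\rm loc}(\sigma)\le\lfloor\Delta(\sigma)\rfloor+2.\tag{4}$$

(b) For every spectrum $\sigma$,
$$\Delta(\sigma)-\alpha\le d_{\rm glob}(\sigma)\le1+4\Big\lceil\log_2\frac{200}p\Big\rceil\Big(1+\frac{3\Delta(\sigma)}\beta\Big).\tag{5}$$
The upper bounds in (4) and (5) are achieved by matrix completion problems. No additive estimate like (4) holds for $d_{\rm glob}$.

(c) At every local minimizer, $\sigma_j^p\le e^{2-\beta(j-i)/(d+1)}\sigma_i^p$ for $i\le j$. Hence the rank is $O(d\log(1/\tau))$ as $\tau\downarrow0$, for fixed $p$ and bounded $\|\mathcal A\|$ and $\|b\|_2$. This order is attained.

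The phenomenon requires both matrices and non-convexity. For vectors, any positive list is a local minimizer of a problem that measures each coordinate once. For the nuclear norm, any spectrum occurs at a minimizer when only the diagonal is observed.

Section 2 proves the necessary condition and its consequences. Sections 3 and 4 construct local and global minimizers with a prescribed spectrum. Section 5 treats the smoothing model, and Section 6 states what remains open.

We use the following notation and standard facts.

- $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $e_i$ is the $i$th unit vector.
- $P_{\mathcal S}$ is the orthogonal projection onto a subspace $\mathcal S$. The map $\mathcal P_\Omega$ sets all entries outside $\Omega$ to zero.
- *Weyl's inequality* [3, Chapter II]: for a square matrix $R$ and $s>0$, we have $\sum_i|\lambda_i(R)|^s\le\sum_i\sigma_i^s(R)$.
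- *Trace inequality* [3, Chapter III]: for symmetric $A$ and $B$, we have $\operatorname{Tr}(AB)\ge\sum_i\lambda_i^\downarrow(A)\lambda_i^\uparrow(B)$.
- *Second derivative of a trace function* [9]: if $\psi$ is smooth near the entries of $\Lambda=\operatorname{Diag}(\lambda)$ and $E$ is symmetric, then
$$\frac{d^2}{dt^2}\operatorname{Tr}\psi(\Lambda+tE)\Big|_{t=0}=\sum_{i,j}\frac{\psi'(\lambda_i)-\psi'(\lambda_j)}{\lambda_i-\lambda_j}E_{ij}^2.\tag{6}$$
Here and below, a divided difference at equal arguments means the derivative.

## 2. Spacing analysis

We first express the Hessian of the penalty in terms of pairs of singular values. Each pair places a demand on the measurements, and summing these demands gives the necessary condition. We allow any $\epsilon\ge0$, so that (1) and (2) are treated together.

**Definition 2.1** *For a spectrum $\sigma$ and $\epsilon\ge0$, let*
$$w_i:=(\sigma_i^2+\epsilon^2)^{p/2-1},\qquad a_i:=w_i\sigma_i^2,\qquad \gamma_{ij}:=\frac{w_i^{-1}-w_j^{-1}}{\sigma_i^2-\sigma_j^2}>0,$$
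$$\kappa_{ij}:=\max\{0,\ a_i+a_j-1/\gamma_{ij}\}.$$
*Write $\Sigma:=\operatorname{Diag}(\sigma)$ and $W:=\operatorname{Diag}(w)$. Define $\Delta_\epsilon(\sigma)$ by (3), with $\kappa_{ij}$ and $a_i$ in place of $\kappa(\sigma_i,\sigma_j)$ and $\sigma_i^p$.*

The $w_i$ are the majorization weights of [13, Section 4].

**Lemma 2.2**

(1) *For all $\epsilon\ge0$ and all $i,j$, we have $\kappa_{ij}<\min(a_i,a_j)$.*

(2) *If $\epsilon=0$ and $i\le j$, then $\kappa_{ij}=\kappa(\sigma_i,\sigma_j)$ and $\beta\sigma_j^p\le\kappa_{ij}\le\beta\sigma_i^p$. In particular, $\Delta_0=\Delta$.*

(3) *Let $n_*$ be the largest number of the $\sigma_i^p$, counted with multiplicity, in an interval $[x,2x]$. Then $\beta(n_*-1)/3\le\Delta(\sigma)\le2n_*$.*

*Proof* The function $\lambda\mapsto(\lambda+\epsilon^2)^{1-p/2}$ is strictly concave and nonnegative at $0$. Its divided difference $\gamma_{ij}$ is therefore smaller than its slope over $[0,\sigma_i^2]$, which is at most $1/a_i$. The same holds with $j$ in place of $i$. Thus $1/\gamma_{ij}>\max(a_i,a_j)$, which gives part 1.

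For $\epsilon=0$, direct expansion gives $a_i+a_j-1/\gamma_{ij}=\kappa(\sigma_i,\sigma_j)$. If $y:=(\sigma_j/\sigma_i)^{2-p}<1$, then
$$\kappa(\sigma_i,\sigma_j)=\sigma_j^p\,\frac{1-y^\beta}{1-y}=\sigma_i^p\Big(1-\frac{1-y^\alpha}{1-y}\Big).$$
Part 2 follows from $1-y^c\ge c(1-y)$ for $c\in(0,1)$.

If $\sigma_i^p,\sigma_j^p\in[x,2x]$, then $\kappa(\sigma_i,\sigma_j)\ge\beta(\sigma_i^p+\sigma_j^p)/3$. Summing over such pairs gives the lower bound in part 3. The upper bound follows from $\sum_{j>i}\kappa(\sigma_i,\sigma_j)\le\sum_{j>i}\sigma_j^p\le2n_*\sigma_i^p$. ■

For $Z\in\mathbb R^{r\times n}$, let $g(Z):=\frac1p\operatorname{Tr}(ZZ^T+\epsilon^2I)^{p/2}$. This function is smooth near every matrix of rank $r$.

**Lemma 2.3** *Let $Z=\Sigma V^T$, where $V$ has orthonormal columns $v_1,\dots,v_r$. Put*
$$N_{ij}:=\sqrt{a_j}\,e_iv_j^T+\sqrt{a_i}\,e_jv_i^T\quad(i<j),\qquad N_{ii}:=\sqrt{2a_i}\,e_iv_i^T,$$
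*so that $\|N_{ij}\|_F^2=a_i+a_j$ for $i\le j$. Then $\mathrm Dg(Z)=WZ$. Moreover, for every $H$ and $G:=W^{1/2}H$,*
$$\langle\mathrm D^2g(Z)H,H\rangle=\|G\|_F^2-\sum_{i\le j}\gamma_{ij}\langle N_{ij},G\rangle^2.\tag{7}$$

*Proof* We have $(Z+tH)(Z+tH)^T=\Sigma^2+tE+t^2HH^T$, where $E=HV\Sigma+\Sigma V^TH^T$. The function $\psi(\lambda)=(\lambda+\epsilon^2)^{p/2}/p$ satisfies $\psi'(\sigma_i^2)=w_i/2$. Hence the first derivative of $g(Z+tH)$ at $t=0$ is $\frac12\operatorname{Tr}(WE)=\langle WZ,H\rangle$. By (6), the second derivative is
$$\operatorname{Tr}(WHH^T)-\frac12\sum_{i,j}\gamma_{ij}w_iw_jE_{ij}^2.$$
Finally, $w_iw_jE_{ij}^2=\langle N_{ij},G\rangle^2$ for $i<j$, and $w_i^2E_{ii}^2=2\langle N_{ii},G\rangle^2$. ■

We now sum the second-order condition over a family of directions. This device is familiar from the analysis of low-rank semidefinite programs; see, for example, [15].

**Theorem 2.4** *Let $\mathcal A$ be $d$-columnwise, let $\epsilon\ge0$, and let $X^\star$ be a local minimizer of (2) with spectrum $\sigma$. Then, for every $\mathcal I\subseteq\{1,\dots,r\}$,*
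$$\sum_{i,j\in\mathcal I,\ i\le j}\kappa_{ij}\le(d+1)\sum_{i\in\mathcal I}a_i.\tag{8}$$
*In particular, $\Delta(\sigma)\le d+\alpha$ when $\epsilon=0$.*

*Proof* Let $X^\star=U\Sigma V^T$ be a compact singular value decomposition, and put $Z=\Sigma V^T$. For each column index $\nu$, consider the vectors $W^{-1/2}U^Ty$, where $y$ runs over the $\nu$th columns of $A_1,\dots,A_q$. Let $P_\nu$ be the orthogonal projection of $\mathbb R^r$ onto their span, so that $\operatorname{Tr}P_\nu\le d$. Let $\mathcal P$ be the orthogonal projection on $\mathbb R^{r\times n}$ that applies $P_\nu$ to the $\nu$th column.

Fix $i\le j$, and put $G=N_{ij}-\mathcal P(N_{ij})$ and $H=W^{-1/2}G$. Then $\mathcal A(UH)=0$. Along $X^\star+tUH$, the objective therefore equals $\tau g(Z+tH)$ plus a constant. Since $\langle N_{ij},G\rangle=\|G\|_F^2$, local minimality and (7) give
$$0\le\|G\|_F^2-\gamma_{ij}\|G\|_F^4.$$
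Thus $\|G\|_F^2\le1/\gamma_{ij}$, and so
$$\|\mathcal P(N_{ij})\|_F^2\ge\kappa_{ij}.\tag{9}$$

Next, fix $\nu$. Define $z\in\mathbb R^r$ by $z_i=\sqrt{a_i}V_{\nu i}$ for $i\in\mathcal I$, and $z_i=0$ otherwise. The contribution of column $\nu$ to the sum of $\|\mathcal P(N_{ij})\|_F^2$ over $i\le j$ in $\mathcal I$ is
$$\sum_{\substack{i,j\in\mathcal I\\ i<j}}\|P_\nu(z_je_i+z_ie_j)\|_2^2+2\sum_{i\in\mathcal I}z_i^2(P_\nu)_{ii}=\|z\|_2^2\sum_{i\in\mathcal I}(P_\nu)_{ii}+z^TP_\nu z\le(d+1)\|z\|_2^2.$$
The sum of $\|z\|_2^2$ over $\nu$ is $\sum_{i\in\mathcal I}a_i$. Together with (9), this proves (8). The last assertion follows because $\kappa_{ii}=\beta a_i$ when $\epsilon=0$. ■

This proves the lower bounds in (4) and (5).

*Remark 1* The perturbations in the proof leave $\mathcal A(X)$ unchanged. Hence (8) holds for any loss that is a function of $\mathcal A(X)$, and also under the constraint $\mathcal A(X)=b$.

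From now on, put
$$K:=\frac{d+1}\beta=\frac{(2-p)(d+1)}{2(1-p)}.$$

**Corollary 2.5** *Let $\mathcal A$ be $d$-columnwise, and let $\sigma$ be the spectrum of a local minimizer of (1). Then, for $1\le i\le j\le r$,*
$$\sum_{l\ge i}\sigma_l^p\le2K\sigma_i^p\qquad\text{and}\qquad\sigma_j^p\le e^{2-(j-i)/K}\sigma_i^p.\tag{10}$$

*Proof* Here $a_i=\sigma_i^p$. Put $t_i=\sum_{l\ge i}a_l$ and $u_i=\sum_{l\ge i}(l-i+1)a_l$. By Lemma 2.2(2) and (8) with $\mathcal I=\{i,\dots,r\}$,
$$u_i\le Kt_i.\tag{11}$$
Since the $a_l$ are non-increasing, $t_i^2\le2a_iu_i\le2Ka_it_i$. This gives the first inequality in (10), and also $u_i\le2K^2a_i$. Furthermore, $u_{i+1}=u_i-t_i\le e^{-1/K}u_i$.

Let $h=\lceil2K\rceil$, so that $h-1<2K$. If $j-i<h-1$, the second inequality is trivial. Otherwise,
$$2K^2a_j\le\tfrac12h(h+1)a_j\le u_{j-h+1}\le e^{-(j-h+1-i)/K}\,2K^2a_i,$$
which implies it. ■

Geometric decay can now be combined with the lower bound theory.

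**Theorem 2.6** *Let $\mathcal A$ be $d$-columnwise, and let $X^\star\ne0$ be a local minimizer of (1). Then*
$$\operatorname{rank}(X^\star)\le1+K(2+\log M),\qquad M:=\frac{\|b\|_2^2}{4\tau}\Big(\frac{\|\mathcal A\|^2}{\tau(1-p)}\Big)^{\alpha}.$$

*Proof* Differentiating $F(tX^\star)$ at $t=1$ gives the first-order condition of [13, Definition 2.1], and hence
$$\tau\|X^\star\|_p^p=\mathcal A(X^\star)^T(b-\mathcal A(X^\star))\le\|b\|_2^2/4.$$
Varying $\sigma_r$ with the singular vectors fixed, as in [13, Theorem 2.7], gives $\|\mathcal A\|^2-\tau(1-p)\sigma_r^{p-2}\ge0$. Therefore $\sigma_1^p/\sigma_r^p\le\|X^\star\|_p^p/\sigma_r^p\le M$. Now apply (10) with $i=1$ and $j=r$. ■

Without (10), the same two estimates give only $\operatorname{rank}(X^\star)\le M$.

## 3. Local minimizers with a prescribed spectrum

In this section, we show that the condition of Theorem 2.4 is nearly sufficient. We again allow any $\epsilon\ge0$.

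**Definition 3.1** *A $d$-design on $r$ rows consists of columns $\nu=1,\dots,n$. Column $\nu$ has an owner $i(\nu)\in\{1,\dots,r\}$, a weight $\omega_\nu>0$, and a set $\Omega_\nu$ of at most $d$ observed rows that contains $i(\nu)$. The weights of the columns owned by each row sum to $1$. We write*
$$\pi_{ij}:=\sum_{\nu:\ i(\nu)=i,\ j\in\Omega_\nu}\omega_\nu,\qquad\Omega:=\{(j,\nu):j\in\Omega_\nu\}.$$

Given a design and a spectrum $\sigma$, let $X^\star\in\mathbb R^{r\times n}$ have columns $\sqrt{\omega_\nu}\,\sigma_{i(\nu)}e_{i(\nu)}$. Then $X^\star=\Sigma V^T$, where $v_i$ has entries $\sqrt{\omega_\nu}$ on the columns owned by $i$ and zeros elsewhere. So $X^\star$ has spectrum $\sigma$.

The **associated completion problem** is (2) with $\mathcal A(X)=X_\Omega$ and $b=(X^\star+\tau WX^\star)_\Omega$. The matrix $WX^\star$ is supported in $\Omega$. Hence the objective, divided by $\tau$, differs by a constant from
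$$\Phi_\tau(X):=\frac1{2\tau}\|\mathcal P_\Omega(X-X^\star)\|_F^2-\langle WX^\star,X-X^\star\rangle+g(X).\tag{12}$$
By Lemma 2.3, $\mathrm D\Phi_\tau(X^\star)=0$.

**Lemma 3.2** *Suppose that $\tau w_r\le1$ and*
$$a_i\pi_{ij}+a_j\pi_{ji}>(1+\tau w_r)\kappa_{ij}\qquad\text{for all }i<j.\tag{13}$$
*Then $X^\star$ is a strict local minimizer of the associated completion problem.*

*Proof* Put $\rho=1/(\tau w_r)$ and $G=W^{1/2}H$. Since $w_i\le w_r$, (7) gives
$$\langle\mathrm D^2\Phi_\tau(X^\star)H,H\rangle\ge\|G\|_F^2+\rho\|\mathcal P_\Omega G\|_F^2-\sum_{i\le j}\gamma_{ij}\langle N_{ij},G\rangle^2.$$
The supports of the $N_{ij}$ partition the entries. Let $G^{ij}$ be the restriction of $G$ to the support of $N_{ij}$. The Cauchy–Schwarz inequality, with weight $1+\rho$ on $\Omega$ and weight $1$ elsewhere, yields
$$\langle N_{ij},G\rangle^2\le\Big(a_i+a_j-\frac{\|\mathcal P_\Omega N_{ij}\|_F^2}{1+\tau w_r}\Big)\big(\|G^{ij}\|_F^2+\rho\|\mathcal P_\Omega G^{ij}\|_F^2\big).$$
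For $i<j$, $\|\mathcal P_\Omega N_{ij}\|_F^2$ is the left side of (13). For $i=j$, it equals $2a_i>2\kappa_{ii}$. In both cases, the first factor is smaller than $a_i+a_j-\kappa_{ij}\le1/\gamma_{ij}$. Hence the Hessian is positive definite. ■

It remains to share the demand $\kappa_{ij}$ between rows $i$ and $j$. This is a weighted form of the graph orientation problem of Hakimi [8].

**Theorem 3.3** *Let $\epsilon\ge0$, and let $d$ be an integer with $d-1>\Delta_\epsilon(\sigma)$. There is a $d$-design such that, for all sufficiently small $\tau$, the associated completion problem has a strict local minimizer with spectrum $\sigma$.*

*Proof* By Lemma 2.2(1), we can choose $\eta>0$ so that the numbers $\kappa'_{ij}:=\kappa_{ij}+\eta$ satisfy $\kappa'_{ij}\le\min(a_i,a_j)$ and
$$\sum_{i,j\in\mathcal I,\ i<j}\kappa'_{ij}\le(d-1)\sum_{i\in\mathcal I}a_i\qquad\text{for all }\mathcal I.$$
Give row $i$ the supply $(d-1)a_i$. Give each pair $i<j$ the demand $\kappa'_{ij}$, which may be served by either of its rows. Every set of pairs demands at most the total supply of the rows that it meets. By the max-flow min-cut theorem [7], all demands can be met. Writing $a_i\pi_{ij}$ for the amount that row $i$ sends to the pair $\{i,j\}$, we obtain numbers $\pi_{ij}\ge0$ with
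$$a_i\pi_{ij}+a_j\pi_{ji}=\kappa'_{ij},\qquad\sum_{j\ne i}\pi_{ij}\le d-1.$$
Also $\pi_{ij}\le1$, because $\kappa'_{ij}\le a_i$.

The polytope $\{x\in[0,1]^{r-1}:\sum_jx_j\le d-1\}$ has only $0$–$1$ vertices. Thus $(\pi_{ij})_{j\ne i}$ is a convex combination of indicator vectors of sets $J$ with $|J|\le d-1$. For each set with a positive coefficient, create a column with owner $i$, observed rows $J\cup\{i\}$, and that coefficient as its weight. This $d$-design realizes the numbers $\pi_{ij}$, and Lemma 3.2 applies for small $\tau$. ■

Taking $\epsilon=0$ and $d=\lfloor\Delta(\sigma)\rfloor+2$ completes the proof of (4). Lemma 3.2 also shows that Corollary 2.5 and Theorem 2.6 have the correct order.

**Corollary 3.4** *For all $d\ge2$ and $r\ge1$, there is a completion problem (1), with at most $d$ observations per column and $\|b\|_2^2\le2(d+1)$, that has a strict local minimizer of rank $r$ with*
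$$\sigma_i^p=\Big(\frac{d-1}{d+1}\Big)^{i-1},\qquad\tau=\alpha\sigma_r^{2-p},\qquad r\ge1+\frac{\alpha(d-1)}2\log\frac\alpha\tau.$$

*Proof* Take $\pi_{ij}=\min\{1,2a_j/a_i\}$ for $j>i$, and $\pi_{ij}=0$ for $j<i$. Summing a geometric series gives $\sum_{j\ne i}\pi_{ij}\le d-1$, so these numbers come from a $d$-design as above.

Here $\tau w_r=\alpha$. For $i<j$, Lemma 2.2 gives $(1+\alpha)\kappa_{ij}\le(1-\alpha^2)a_i<a_i$ and $(1+\alpha)\kappa_{ij}<2a_j$. Thus (13) holds. Finally, $\|b\|_2^2\le4\sum_i\sigma_i^2\le4\sum_ia_i\le2(d+1)$, and
$$\alpha\log\frac\alpha\tau=(r-1)\log\frac{d+1}{d-1}\le\frac{2(r-1)}{d-1}.\qquad■$$

## 4. Global minimizers with a prescribed spectrum

Throughout this section, $\epsilon=0$. We must now compare $X^\star$ with distant matrices, including those of much smaller rank. We group the singular values by scale and let each column observe two pairs of adjacent scales.

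Put $\theta:=p/200$ and
$$B_l:=\{i:\theta^l<a_i/a_1\le\theta^{l-1}\},\qquad l=0,1,2,\dots.$$
Let $B_L$ be the last nonempty group, and let $n_0:=\max_l|B_l|$. For $1\le k\le L$ and $k+2\le l\le L+2$, choose weights with
$$\omega_{kl}\ge2^{k+1-l},\qquad\sum_l\omega_{kl}=1.$$
For every such $k,l$ and every $i\in B_k$, create a column with owner $i$, weight $\omega_{kl}$ and observed rows
$$\Omega_{kl}:=B_{k-1}\cup B_k\cup B_{l-1}\cup B_l.\tag{14}$$
This is a $4n_0$-design. We call $X$ a **completion** if $\mathcal P_\Omega(X-X^\star)=0$.

**Lemma 4.1** *For the design (14), every completion $X$ satisfies $\|X\|_p^p\ge\|X^\star\|_p^p$.*

*Proof* By homogeneity, assume that $a_1=1$. We use the variational form of the penalty from [1,16]. It suffices to prove, for every positive definite $r\times r$ matrix $D$, that
$$\operatorname{Tr}(X^TD^{-1}X)+\frac1\alpha\operatorname{Tr}D^\alpha\ge\frac2p\sum_ia_i.\tag{15}$$
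Indeed, for $D=(XX^T+tI)^{1-p/2}$, the left side tends to $\frac2p\|X\|_p^p$ as $t\downarrow0$.

Write $D=Y^TY$ with $Y$ square. Let $Y_l$ consist of the columns of $Y$ indexed by $B_l$, and put
$$\mathcal H_l:=\operatorname{range}Y_l,\qquad\mathcal F_l:=\mathcal H_{l-1}+\mathcal H_l.$$
Empty groups give empty matrices and zero subspaces.

*Step 1: Selecting well-separated subspaces.* We construct subspaces $\mathcal G_l\subseteq\mathcal H_l$ and $\mathcal E_l:=\mathcal G_1+\dots+\mathcal G_l$ recursively, starting from $\mathcal G_0=\mathcal E_0=\{0\}$. The matrix $(I-P_{\mathcal G_{l-1}})Y_l$ has full column rank. Write its polar decomposition as
$$(I-P_{\mathcal G_{l-1}})Y_l=O_lS_l^{1/2},\qquad O_l^TO_l=I,\quad S_l\succ0,$$
and put
$$\mathcal K_l:=\operatorname{range}O_l,\qquad\Theta_l:=O_l^TP_{\mathcal E_{l-1}}O_l.$$
Let the columns of $C_l$ be a full orthonormal set of eigenvectors of $\Theta_l$ for the eigenvalues that are at most $1/4$. Let the columns of $Q_l$ be an orthonormal basis of $\operatorname{range}(S_l^{-1/2}C_l)$. Define
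$$\mathcal G_l:=\operatorname{range}(Y_lQ_l),\qquad\mathcal K_l':=\operatorname{range}(O_lC_l)\subseteq\mathcal K_l.$$
Then $\dim\mathcal G_l=\dim\mathcal K'_l$, and $\mathcal G_{l-1}+\mathcal G_l$ is the orthogonal sum of $\mathcal G_{l-1}$ and $\mathcal K'_l$. In particular, $\mathcal E_l=\mathcal E_{l-1}+\mathcal K'_l$.

By construction, $\|P_{\mathcal E_{l-1}}P_{\mathcal K'_l}\|\le1/2$. The joint Gram matrix of orthonormal bases of these two spaces therefore has all eigenvalues at least $1/2$. These are the nonzero eigenvalues of the sum of the two projections. Hence
$$P_{\mathcal E_l}\preceq2P_{\mathcal E_{l-1}}+2P_{\mathcal K'_l},\qquad\text{and by induction}\qquad P_{\mathcal E_l}\preceq\sum_{k=1}^l2^{l-k+1}P_{\mathcal K_k}.\tag{16}$$

*Step 2: Bounding $\Theta_l$.* Put $c_{kl}:=\operatorname{Tr}(P_{\mathcal K_k}P_{\mathcal F_l})\ge0$. We claim that
$$\operatorname{Tr}\Theta_l\le\sum_{k=1}^{l-2}2^{l-k}c_{kl}.\tag{17}$$
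For $l\le2$, we have $\Theta_l=0$. For $l\ge3$, we use $\mathcal K_l\perp\mathcal G_{l-1}$ and $\mathcal G_{l-1}\subseteq\mathcal G_{l-2}\oplus\mathcal K'_{l-1}$ to obtain
$$\begin{aligned}\operatorname{Tr}(P_{\mathcal K_l}P_{\mathcal K'_{l-1}})&\le\dim\mathcal G_{l-1}-\operatorname{Tr}(P_{\mathcal G_{l-1}}P_{\mathcal K'_{l-1}})\\&=\operatorname{Tr}(P_{\mathcal G_{l-1}}P_{\mathcal G_{l-2}})\le\operatorname{Tr}(P_{\mathcal G_{l-1}}P_{\mathcal E_{l-2}}).\end{aligned}$$
Since $\mathcal K_l\oplus\mathcal G_{l-1}\subseteq\mathcal F_l$, the first inequality in (16) now gives
$$\operatorname{Tr}\Theta_l=\operatorname{Tr}(P_{\mathcal K_l}P_{\mathcal E_{l-1}})\le2\operatorname{Tr}\big((P_{\mathcal K_l}+P_{\mathcal G_{l-1}})P_{\mathcal E_{l-2}}\big)\le2\operatorname{Tr}(P_{\mathcal F_l}P_{\mathcal E_{l-2}}).$$
The second inequality in (16) yields (17).

*Step 3: The first term of (15).* For any vector $x$ and index set $J$, we have $x^TD^{-1}x\ge x_J^T(D_{JJ})^{-1}x_J$. For $J=\Omega_{kl}$, the $B_k\times B_k$ block of $(D_{JJ})^{-1}$ is the inverse of the Schur complement
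$$\begin{aligned}Y_k^T(I-P_{\mathcal H_{k-1}+\mathcal F_l})Y_k&=S_k^{1/2}O_k^T(I-P_{\mathcal H_{k-1}+\mathcal F_l})O_kS_k^{1/2}\\&\preceq S_k^{1/2}(I-O_k^TP_{\mathcal F_l}O_k)S_k^{1/2}.\end{aligned}$$
Apply this to each column of $X$, and use $(I-A)^{-1}\succeq I+A$ for $0\preceq A\prec I$. With $\Sigma_k:=\operatorname{Diag}(\sigma_{B_k})$, we obtain
$$\operatorname{Tr}(X^TD^{-1}X)\ge\sum_k\operatorname{Tr}\big(\Sigma_k^2S_k^{-1/2}(I+\Gamma_k)S_k^{-1/2}\big),\qquad\Gamma_k:=\sum_l\omega_{kl}O_k^TP_{\mathcal F_l}O_k.\tag{18}$$
Note that $0\preceq\Gamma_k\preceq I$ and $\operatorname{Tr}\Gamma_k=\sum_l\omega_{kl}c_{kl}$.

*Step 4: The second term of (15).* Block Gram–Schmidt orthogonalization gives $[Y_1Q_1,\dots,Y_LQ_L]=OR$, where $O^TO=I$ and $R$ is block upper triangular. We may take the diagonal blocks of $R$ to be $T_l^{1/2}$, where
$$T_l:=Q_l^TY_l^T(I-P_{\mathcal E_{l-1}})Y_lQ_l=Q_l^TS_l^{1/2}(I-\Theta_l)S_l^{1/2}Q_l.$$
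The matrix $R^TR$ is a compression of $D$. Interlacing and Weyl's inequality therefore give
$$\operatorname{Tr}D^\alpha\ge\operatorname{Tr}(R^TR)^\alpha\ge\sum_l\operatorname{Tr}T_l^\alpha.\tag{19}$$

*Step 5: The estimate for one group.* Fix $l$, omit it as a subscript, and number the elements of $B_l$ as $1,\dots,|B_l|$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $S$. Since $0\preceq\Gamma\preceq I$, the eigenvalues of $S^{-1/2}(I+\Gamma)S^{-1/2}$, in increasing order, are $\xi_i/\mu_i$ with $1\le\xi_i\le2$. Taking determinants gives
$$\sum_i\log\xi_i=\log\det(I+\Gamma)\ge\tfrac12\operatorname{Tr}\Gamma.$$

Let $h$ be the number of eigenvalues of $\Theta$ above $1/4$. Let $s_+$ be their sum, and let $s_-$ be the sum of the others. Then $h\le4s_+$. For $i>h$, write
$$\lambda^\downarrow_{i-h}(T)=\zeta_i\,\lambda^\downarrow_{i-h}(Q^TSQ).$$
We have $0<\zeta_i\le1$ because $0\prec T\preceq Q^TSQ$, and $\lambda^\downarrow_{i-h}(T)\ge\zeta_i\mu_i$ by interlacing. Since $S^{1/2}Q$ and $C$ have the same range,
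$$\sum_{i>h}\log\zeta_i=\log\frac{\det T}{\det(Q^TSQ)}=\log\det(I-C^T\Theta C)\ge-\tfrac43s_-.$$

The weighted arithmetic–geometric mean inequality gives $x+y^\alpha/\alpha\ge\frac2p(xy)^{p/2}$ for $x,y>0$. Using also the trace inequality and $e^t\ge1+t$, we find
$$\begin{aligned}\operatorname{Tr}\big(\Sigma^2S^{-1/2}(I+\Gamma)S^{-1/2}\big)+\frac1\alpha\operatorname{Tr}T^\alpha&\ge\sum_{i>h}\Big(\frac{\sigma_i^2\xi_i}{\mu_i}+\frac{(\zeta_i\mu_i)^\alpha}\alpha\Big)\\&\ge\sum_{i>h}a_i\Big(\frac2p+\log\xi_i+\log\zeta_i\Big)\\&\ge\sum_ia_i\Big(\frac2p+\log\xi_i\Big)-\theta^{l-1}\Big(\frac{3h}p+\frac43s_-\Big)\\&\ge\frac2p\sum_ia_i+\frac{\theta^l}2\operatorname{Tr}\Gamma-\frac{12\,\theta^{l-1}}p\operatorname{Tr}\Theta.\end{aligned}\tag{20}$$

*Step 6: Summation.* Sum (20) over the groups and apply (17)–(19). The left side of (15) minus its right side is at least
$$\sum_{k+2\le l\le L}c_{kl}\Big(\theta^k2^{k-l}-\frac{12}p\theta^{l-1}2^{l-k}\Big)=\sum_{k+2\le l\le L}c_{kl}\,\theta^k2^{k-l}\Big(1-\frac{48}p(4\theta)^{l-k-1}\Big).$$
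Every term is nonnegative, since $4\theta=p/50$ and $l-k-1\ge1$. ■

One more observation per column makes the minimizer unique. A standard augmented Lagrangian argument then transfers the result to (1).

**Theorem 4.2** *For every spectrum $\sigma$, there is a $(4n_0+1)$-design such that, for all sufficiently small $\tau$, the associated completion problem (1) has a unique global minimizer, whose spectrum is $\sigma$. Consequently, (5) holds.*

*Proof* Denote the matrix of Lemma 4.1 by $X^\circ$. Take $r$ copies of its design, divide all weights by $r$, and observe in addition the whole of row $j$ in the $j$th copy. The matrix of the new design is $X^\star=r^{-1/2}[X^\circ,\dots,X^\circ]$.

Let $X=r^{-1/2}[X^1,\dots,X^r]$ be a completion for the new design, and put
$$\bar X:=\frac1r\sum_jX^j,\qquad E:=r^{-1/2}[X^1-\bar X,\dots,X^r-\bar X].$$
Then $\bar X$ is a completion for the old design, and $XX^T=\bar X\bar X^T+EE^T$. The ordered eigenvalues of $XX^T$ thus exceed those of $\bar X\bar X^T$ by nonnegative amounts with sum $\|E\|_F^2$. The derivative of $\lambda^{p/2}/p$ on $(0,\|X\|^2]$ is at least $\frac12\|X\|^{p-2}$. Hence, by Lemma 4.1,
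$$g(X)\ge g(\bar X)+\tfrac12\|X\|^{p-2}\|E\|_F^2\ge g(X^\star)+\tfrac12\|X\|^{p-2}\|E\|_F^2.\tag{21}$$

If $E=0$, all the $X^j$ coincide, and the additional observations force $X=X^\star$. So $E$ is an injective linear function of $X-X^\star\in\ker\mathcal P_\Omega$. It follows from (21) that $X^\star$ is the only completion with $g(X)\le g(X^\star)$, and that $\mathrm D^2g(X^\star)$ is positive definite on $\ker\mathcal P_\Omega$.

A quadratic form that is positive definite on $\ker\mathcal P_\Omega$ becomes positive definite after adding a large multiple of $\|\mathcal P_\Omega(\cdot)\|_F^2$ [6]. Thus, for some $\tau_0>0$, the matrix $X^\star$ is the unique minimizer of $\Phi_{\tau_0}$ in an open neighbourhood $\mathcal U$. By (12), this remains true in the same $\mathcal U$ for all $\tau\le\tau_0$.

The sets $\{X\notin\mathcal U:\Phi_\tau(X)\le g(X^\star)\}$ are compact and shrink as $\tau\downarrow0$. A point in all of them would be a completion other than $X^\star$ with $g(X)\le g(X^\star)$. Their intersection is therefore empty, so they are empty for small $\tau$. This proves the first assertion.

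Finally, $n_0\le\lceil\log_2(1/\theta)\rceil n_*$, and $n_*\le1+3\Delta(\sigma)/\beta$ by Lemma 2.2(3). This gives (5). ■

*Remark 2* If $\sigma_i^p=\theta^{2(i-1)}$, every set in (14) has at most two elements. Hence a completion problem with three observations per column can have a unique global minimizer of arbitrarily large rank.

The next result shows that a multiplicative gap between the local and global thresholds is unavoidable.

**Proposition 4.3** *Let $\sigma=(1,\dots,1)\in\mathbb R^r$. Then*
$$d_{\rm loc}(\sigma)\le\tfrac12\beta(r-1)+2\qquad\text{and}\qquad d_{\rm glob}(\sigma)\ge\beta r-2.$$

*Proof* The first bound follows from (4), since $\Delta(\sigma)=\beta(r-1)/2$.

Let $X^\star=UZ$ be a global minimizer for a $d$-columnwise operator, with $U^TU=ZZ^T=I_r$. We may assume that $r>d+2$. The measurements of the $\nu$th column $Uz_\nu$ depend only on $P_\nu z_\nu$, for some orthogonal projection $P_\nu$ of rank $d$. Let $y\in\mathbb R^r$ be a standard Gaussian vector, and let $Z'$ have columns
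$$z'_\nu:=P_\nu z_\nu-\frac{y^TP_\nu z_\nu}{\|(I-P_\nu)y\|_2^2}(I-P_\nu)y.$$
Then $\mathcal A(UZ')=\mathcal A(X^\star)$ and $y^TZ'=0$, so $\operatorname{rank}Z'\le r-1$.

The vectors $P_\nu y$ and $(I-P_\nu)y$ are independent, and $\mathbb E\|(I-P_\nu)y\|_2^{-2}=1/(r-d-2)$. Hence some $y$ gives $\|Z'\|_F^2\le r\big(1+\frac1{r-d-2}\big)$. Global minimality and Hölder's inequality yield
$$r\le\|Z'\|_p^p\le(r-1)^{1-p/2}\,r^{p/2}\Big(1+\frac1{r-d-2}\Big)^{p/2}.$$
Taking logarithms and using $\log(1+t)\le t$, we obtain $r-d-2\le\alpha r$. This is the second bound. ■

For example, when $p=1/2$, a local minimizer can have $r$ equal singular values with about $r/3$ observations per column. A global minimizer with that spectrum needs at least $2r/3-2$.

## 5. The smoothing model

For $\epsilon>0$, minimizers of (2) need not have small rank, and [13, Theorem 3.2] separates their small singular values from the large ones. The preceding analysis describes the spectra of local minimizers and bounds the number of large singular values.

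**Theorem 5.1** *Let $\epsilon>0$.*

(1) *The least $d$ for which $\sigma$ is the spectrum of a local minimizer of some $d$-columnwise problem (2) lies between $\Delta_\epsilon(\sigma)-1$ and $\lfloor\Delta_\epsilon(\sigma)\rfloor+2$.*

(2) *Suppose that a local minimizer $X^\star$ of a $d$-columnwise problem (2) has exactly $s\ge1$ singular values that are at least $2\epsilon/\sqrt\beta$. Then*
$$s\le1+2K\Big(2+p\log\frac{\|X^\star\|}\epsilon\Big).$$

*Proof* Part 1 follows from Theorems 2.4 and 3.3.

For part 2, put $\hat\sigma_i=(\sigma_i^2+\epsilon^2)^{1/2}$. Then $a_i=\hat\sigma_i^p-\epsilon^2w_i$, and $\gamma_{ij}$ equals the corresponding quantity for the spectrum $\hat\sigma$ with $\epsilon=0$. For $i\le j\le s$, Lemma 2.2(2) gives
$$\kappa_{ij}\ge\kappa(\hat\sigma_i,\hat\sigma_j)-2\epsilon^2w_j\ge\Big(\beta-\frac{2\epsilon^2}{\hat\sigma_j^2}\Big)\hat\sigma_j^p\ge\frac\beta2\hat\sigma_j^p.$$
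Apply (8) with $\mathcal I=\{i,\dots,s\}$. It shows that the sequence $\hat\sigma_1^p,\dots,\hat\sigma_s^p$ satisfies (11) with $2K$ in place of $K$. The proof of Corollary 2.5 then gives $\hat\sigma_s^p\le e^{2-(s-1)/(2K)}\hat\sigma_1^p$. The assertion follows from $\hat\sigma_1/\hat\sigma_s\le\sigma_1/\sigma_s\le\|X^\star\|/\epsilon$. ■

## 6. Concluding remarks

We have determined how many measurements per column are needed for a given spectrum to occur in $l_2^2$-$l_p^p$ matrix minimization. The answer is within two for local minimizers, and within a factor depending on $p$ for global minimizers. For fixed $p$, it has a simple reading by Lemma 2.2(3): a spectrum occurs with $O(d)$ measurements per column exactly when every dyadic interval contains $O(d)$ of its values. The number of measurements per column thus limits the number of singular values at each scale, while $\tau$ limits the number of scales.

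The necessary conditions are informative when $d$ is small compared with the matrix dimensions, and the constructions use specially chosen observation patterns. We have not determined the exact value of $d_{\rm loc}$, the best factor in (5), or the spectra that are typical under random sampling. The last of these is the natural next question for iteratively reweighted methods [11,13,16], which are usually tested on random patterns.

## References

[1] A. Argyriou, C.A. Micchelli, M. Pontil, and Y. Ying, *A spectral regularization framework for multi-task structure learning*, Adv. Neural Inf. Process. Syst. 20 (2007).

[2] A.I. Barvinok, *Problems of distance geometry and convex properties of quadratic maps*, Discrete Comput. Geom. 13 (1995), pp. 189–202.

[3] R. Bhatia, *Matrix Analysis*, Springer, New York, 1997.

[4] X. Chen, F. Xu, and Y. Ye, *Lower bound theory of nonzero entries in solutions of $l_2$-$l_p$ minimization*, SIAM J. Sci. Comput. 32 (2010), pp. 2832–2852.

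[5] Y. Chen, D. Sun, and L. Zhang, *Error bound and convergence guaranteed inexact PALM algorithm for low-rank matrix optimization with factorized Schatten-q quasi-norm regularization*, preprint (2026), arXiv:2606.29973.

[6] G. Debreu, *Definite and semidefinite quadratic forms*, Econometrica 20 (1952), pp. 295–300.

[7] L.R. Ford and D.R. Fulkerson, *Flows in Networks*, Princeton University Press, Princeton, 1962.

[8] S.L. Hakimi, *On the degrees of the vertices of a directed graph*, J. Franklin Inst. 279 (1965), pp. 290–308.

[9] A.S. Lewis and H.S. Sendov, *Twice differentiable spectral functions*, SIAM J. Matrix Anal. Appl. 23 (2001), pp. 368–386.

[10] Q. Li and S. Ma, *Lower bound theory for Schatten-p regularized least squares problem*, conference slides, Beijing International Center for Mathematical Research, 2013.

[11] M.-J. Lai, Y. Xu, and W. Yin, *Improved iteratively reweighted least squares for unconstrained smoothed $l_q$ minimization*, SIAM J. Numer. Anal. 51 (2013), pp. 927–957.

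[12] Z. Lu and Y. Zhang, *Schatten-p quasi-norm regularized matrix optimization via iterative reweighted singular value minimization*, preprint (2014), arXiv:1401.0869.

[13] Y. Lu, L. Zhang, and J. Wu, *A smoothing majorization method for $l_2^2$-$l_p^p$ matrix minimization*, Optim. Methods Softw. 30 (2015), pp. 682–705.

[14] A.D. McRae, *Low solution rank of the matrix LASSO under RIP with consequences for rank-constrained algorithms*, preprint (2024), arXiv:2404.12828.

[15] S. Mei, T. Misiakiewicz, A. Montanari, and R.I. Oliveira, *Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality*, Proceedings of the Conference on Learning Theory, 2017.

[16] K. Mohan and M. Fazel, *Iterative reweighted algorithms for matrix rank minimization*, J. Mach. Learn. Res. 13 (2012), pp. 3441–3473.

[17] G. Pataki, *On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues*, Math. Oper. Res. 23 (1998), pp. 339–358.
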